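# BurstDel and TreeDel: Universal Deletion Smoothing for Certified Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized smoothing certifies edit distance robustness by deleting tokens independently, at a rate that may depend on the input length $n$. We ask how large a radius a task-independent subsampling mechanism can certify. Our benchmark is the class of robust classifiers that read $k$ tokens. For constant $k$, this class captures every task that any subsampling mechanism, even one designed for the task, certifies at radius $\Omega(n)$. We prove that the optimal radius is $\Theta(n/(\log n)^{\lfloor\log_2 k\rfloor})$. A mechanism that only deletes tokens, in correlated bursts, already achieves $n/(k\log n)^{O(\log k)}$. Independent deletion achieves only $O(\log n)$, even for $k=2$, whatever the length-dependent rate and the base classifier.

## 1 Introduction

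Randomized smoothing [1, 2] turns an arbitrary classifier into one with a robustness certificate. For sequences under edit distance, the established mechanism deletes each token independently [3, 4]. Huang et al. [5] recently let the deletion rate depend on the input length. Their AdaptDel schedule retains a bounded expected number of tokens, so its certified radius can grow linearly with the length.

A large radius is useful only if the retained tokens still determine the label. The existing theory proves that certificates are sound. It does not say which tasks survive the deletions, or whether a different mechanism would do better. This matters because the mechanism is fixed before the base classifier is trained, and the same mechanism is expected to serve many tasks.

We answer these questions for all mechanisms that choose which tokens to keep without looking at them. Our contributions are as follows.

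- **One deletion mechanism competes with all others.** BurstDel outputs a plain subsequence. Whatever any mechanism in the class certifies at radius $\Omega(n)$, BurstDel certifies at radius $n/\mathrm{polylog}\,n$ (Theorem 5 and Corollary 6).
- **We determine the exact price of task independence.** For robust classifiers that read $k$ tokens, TreeDel certifies radius $\Omega(n/(\log n)^{\lfloor\log_2k\rfloor})$, and no mechanism in the class does better (Theorems 10 and 12).
- **Adapting the rate to the length cannot close the gap.** Independent deletion with radius $r$ is blind to word order within windows of length $O(r/\log n)$. On a bigram task with linear margin, it certifies only $O(\log n)$ edits (Theorem 14).

All proofs appear in full in Appendix A.

## 2 Preliminaries

**Task.** Inputs are finite sequences $x$ over a finite vocabulary $\Omega$, and labels are $y\in\{\pm1\}$. We write $[n]=\{1,\dots,n\}$, $x_S$ for the subsequence at positions $S$, and $\mathrm{TV}$ for total variation distance. Logarithms are in base 2.

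**Smoothing Mechanisms.** An *oblivious mechanism* $\phi$ draws a set of positions $S$ and a tag $\omega$ from a joint law that depends only on $|x|$. It returns $(\omega,x_S)$. A *deletion mechanism* is an oblivious mechanism without a tag.

*Independent deletion* retains each position independently with probability $p(|x|)$. It includes RS-Del, CERT-ED, AdaptDel and AdaptDel+ [3, 4, 5]. Masking mechanisms [6, 7] are oblivious, with tag $\omega=S$.

A *base classifier* $h$ maps outputs of $\phi$ to $[-1,1]$. Its value can be read as the mean of a randomized vote. The smoothed classifier predicts the sign of $H(x)=\mathbb E\,h(\phi(x))$.

**Edit Distance Robustness.** Let $B_r(x)$ be the set of sequences within $r$ insertions, deletions and substitutions of $x$. We use the strongest certificate available in the black-box setting of [3]. The pair $(\phi,h)$ *certifies $y$ at $x$ with radius $r$* if every base classifier $h'$ with $H'(x)=H(x)$ satisfies $yH'(\bar x)>0$ for all $\bar x\in B_r(x)$.

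Let $\Delta(n)$ be the largest value of $\mathrm{TV}(\phi(x),\phi(\bar x))$ over sequences one edit apart with lengths in $[n/2,3n/2]$. By the triangle inequality, at an input of length $n$,

$$r\le n/2\ \text{ and }\ 2r\Delta(n)<yH(x)\quad\Longrightarrow\quad y\text{ is certified with radius }r.\tag{1}$$

Our positive results use only (1), which needs just a Monte Carlo estimate of $H(x)$.

**Local Scores.** A *$k$-local score* is a function $F(x)=\mathbb E\,G(x_S)$. Here $S$ is a random set of at most $k$ positions, $G$ is a random function with values in $[-1,1]$, and their joint law depends only on $|x|$. Examples include bounded linear models on $k$-gram or skip-gram frequencies and mean-pooled convolutions of width $k$. The mean output of any non-adaptive $k$-query algorithm is also $k$-local.

**Definition 1.** Let $\varepsilon,\gamma\in(0,1/2]$. A score $F$ has an *$(\varepsilon,\gamma)$-margin for $y$ at $x$* if $yF(\bar x)\ge\gamma$ for every subsequence $\bar x$ of $x$ of length at least $(1-\varepsilon)|x|$.

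A mechanism $\phi$ is *$(k,\varepsilon,\gamma)$-universal with radius $r$ at length $n$* if, for every $k$-local score $F$, there is a base classifier $h$ with the following property. The pair $(\phi,h)$ certifies $y$ with radius $r$ at every $x\in\Omega^n$ where $F$ has an $(\varepsilon,\gamma)$-margin for $y$.

The next result shows that this benchmark covers everything oblivious mechanisms can certify at linear radius.

**Proposition 2.** *Let $k=\lceil(2/\varepsilon)\ln(4/\varepsilon)\rceil$. For every oblivious $\phi$ and every $h$ there is a $k$-local score $F$ with the following property. Suppose $x$ has length $n\ge2/\varepsilon$ and omits some token of $\Omega$, and $(\phi,h)$ certifies $y$ at $x$ with radius $2\varepsilon n$. Then $F$ has an $(\varepsilon,\varepsilon/12)$-margin for $y$ at $x$.*

## 3 Universal Deletion Certification

A local score may query any of roughly $n^k$ patterns of positions. If it tolerates deletions, however, it cannot rely on the exact gaps between those positions. A mechanism therefore only has to retain an approximate copy of every pattern. Section 3.1 describes such copies. Section 3.2 turns them into a deletion mechanism with explicit bounds, and Section 3.3 obtains the optimal power of $\log n$.

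Throughout, positions outside $[|x|]$ hold a blank symbol, and $G$ is taken to be $0$ if it reads a blank. We pad query sets to exactly $k$ positions.

### 3.1 Approximate Patterns

For an integer $u\ge1$, let $\lfloor u\rfloor_b$ be $u$ with all but its $b$ leading binary digits set to zero. A *cell* is a maximal interval on which $\lfloor\cdot\rfloor_b$ is constant. Put $\beta=2^{1-b}$. At most $\beta^{-1}\log(2M)$ cells meet $[M]$, and each cell $I$ satisfies

$$\beta u/2\le|I|\le1+\beta u\qquad\text{for all }u\in I.\tag{2}$$

Both mechanisms replace the input length $n$ by a random *working length* $m$. Draw $m'$ uniformly from the integers in $[(1-\varepsilon/2)n,(1-\varepsilon/4)n]$, and set $m=\lfloor m'\rfloor_{b_0}$ with $b_0=\lceil\log(4/\varepsilon)\rceil$. Then

$$n/2\le(1-\varepsilon)n\le m\le(1-\varepsilon/4)n.\tag{3}$$

The laws of $m$ at consecutive input lengths differ by $O(1/(\varepsilon n))$ in total variation. For $n<8/\varepsilon$, both mechanisms retain nothing.

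**Lemma 3.** *For any integers $s_1<\dots<s_k$ there is a rooted tree on $[k]$ of depth at most $\lfloor\log k\rfloor$ with the following property. If each edge $\{a,c\}$ has length $|s_a-s_c|$, then the path from $i$ to $i+1$ has length at most $(k-1)(s_{i+1}-s_i)$.*

Rounding the edge lengths of this tree preserves every gap up to a small relative error. After rounding, each point is described relative to the root by only $\lfloor\log k\rfloor$ cells.

### 3.2 Burst Deletion

Put $\eta=\varepsilon\gamma/100$ and $L=\lceil\eta m\rceil$. Take rates $\lambda_j\ge0$, for $0\le j\le\log(2m)$, with $\sum_j\lambda_j\le\eta$. A *step* is a positive random integer with generating function

$$z\prod_j\bigl(1+\lambda_j2^j(1-z)\bigr)^{-2^{-j}}.$$

Thus a step advances one position and then skips a negative binomial burst for each scale $j$. Let $V(g)$ be a sum of $g$ independent steps. Let $\tau(0)$ be uniform on $\{0,\dots,L-1\}$, and obtain $\tau(t)$ from $\tau(t-1)$ by adding an independent step. For an integer random variable $V$, write $\mathrm{sm}(V)=\mathrm{TV}(V,V+1)$.

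**Lemma 4.** *We have $\mathbb EV(g)\le(1+\eta)g$. Moreover, for $g\le 2m$ and $j=\lfloor\log g\rfloor$:*

1. *The mass function $f$ of $V(g)$ satisfies $f(v)-f(v+1)\le f(v)/(\lambda_j2^j)$. Hence $\mathrm{sm}(V(g))\le1/(\lambda_j2^j)\le2/(\lambda_jg)$.*
2. *For $g'\ge g$, $\mathrm{TV}(V(g),V(g'))\le4(g'-g)/(\lambda_jg)$.*
3. *$\Pr[\tau(\lfloor(1+\eta)m\rfloor)>n]\le\gamma/8$.*
4. *Let $F$ have an $(\varepsilon,\gamma)$-margin for $y$ at $x\in\Omega^n$. If $(S,G)$ is drawn from the law of $F$ at length $m$, independently of $\tau$, then $y\,\mathbb E\,G(x_{\tau(S)})\ge3\gamma/4$.*

BurstDel gives every scale the rate $\lambda=\eta/(\lfloor\log(2m)\rfloor+1)$. It uses the least $b$ with $\beta\le\gamma\lambda/(64k^2)$. Its *template* $T_m$ consists of the integers in $[1,(1+\eta)m]$ that are signed sums of at most $2\lfloor\log(k+1)\rfloor$ numbers $\lfloor u\rfloor_b$ with $u\in[m]$. We add arbitrary elements of $[m]$ until the template has exactly

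$$K_m=\Bigl\lceil\bigl(2\beta^{-1}\log(2m)+1\bigr)^{2\lfloor\log(k+1)\rfloor}\Bigr\rceil+\bigl|\{\lfloor u\rfloor_{b_0}:u\in[m]\}\bigr|$$

elements. The second term makes $K_m$ strictly increasing over the possible working lengths, so the output length reveals $m$.

> **Algorithm 1: BurstDel**
> 1. Draw the working length $m$ and the map $\tau$.
> 2. If $K_m>m$ or $\tau(T_m)\not\subseteq[n]$, return the empty sequence.
> 3. Otherwise return the subsequence $x_{\tau(T_m)}$.

**Theorem 5.** *There is an absolute constant $C$ such that, for every vocabulary and every $k\ge2$, BurstDel is $(k,\varepsilon,\gamma)$-universal with radius*

$$n\Big/\Bigl(\frac{k\log n}{\varepsilon\gamma}\Bigr)^{C\log k}$$

*at every length $n\ge2$ where this quantity is at least $1$.*

*Proof sketch.* The base classifier draws a query of $F$ and answers it at an approximate copy inside $T_m$. The bursts make the two patterns nearly indistinguishable, so the margin survives. An edit either touches a retained token or changes one gap by one, and the bursts hide that change too. ∎

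Combining Theorem 5 with Proposition 2 gives the following.

**Corollary 6.** *For each $\varepsilon$ there is one deletion mechanism $\phi^\ast$ with the following property. For every oblivious $\phi$ and every $h$ there is an $h^\ast$ such that, whenever $(\phi,h)$ certifies $y$ with radius $2\varepsilon n$ at an input of length $n\ge2$ that omits some token, $(\phi^\ast,h^\ast)$ certifies $y$ there with radius $n/(\varepsilon^{-1}\log n)^{O(\log(1/\varepsilon))}$, provided this is at least $1$.*

### 3.3 Tree-Structured Deletion

BurstDel divides its budget among $\log n$ scales, so it needs relative precision of order $1/\log n$. We now show that constant precision suffices. Let $d=\lfloor\log k\rfloor$, and let $b$ be a constant to be chosen later.

> **Algorithm 2: TreeDel**
> 1. Draw $m$ and set $w_0=\lceil\beta m\rceil$. Place a root uniformly in each interval $(iw_0,(i+1)w_0]$ that meets $[2m]$.
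> 2. Give every node of depth less than $d$ exactly $k$ children for each sign and each cell meeting $[2m]$. A child is displaced from its parent, in the direction of its sign, by an independent uniform element of its cell.
> 3. Retain the occupied positions in $[n]$. The tag records $m$ and which retained token, if any, belongs to each node.

The forest has $O((\log n)^d)$ nodes. The next lemma bounds its sensitivity to edits.

**Lemma 7.** *Place a forest with $K$ nodes on $\mathbb Z$ by independent choices as follows. Each root is uniform on an interval of $w_0$ integers. Each child is displaced from its parent in a fixed direction by a uniform element of an interval $I$ of positive integers with $\max I\le A|I|$, where $A\ge1$. Record the relative order of the nodes and the symbols at them. One edit changes the law of this record by at most $AK/w_0$ in total variation.*

Let $S=\{s_1<\dots<s_k\}\subseteq[m]$ have gaps $g_i=s_{i+1}-s_i$. Random integers $Z_1<\dots<Z_k$ form a *$\Lambda$-smooth version* of $S$ if $Z_1$ and the gaps $V_i=Z_{i+1}-Z_i$ are mutually independent and

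$$\mathrm{sm}(Z_1)\le\Lambda/m,\qquad\mathbb EV_i\le2g_i,\qquad\mathrm{sm}(V_i)\le\Lambda/g_i.$$

**Lemma 8.** *Fix $m$, a function $G$, and a $\Lambda$-smooth version $Z$ of $S$. There is a $[-1,1]$-valued function of the output of TreeDel whose mean, given $m$, is within $6k^2\sqrt{\beta\Lambda}$ of $\mathbb E\,G(x_Z)$ for every $x$ with $|x|\le2m$.*

Lemma 4 supplies smooth versions with $\Lambda$ of order $\log n$. The main step is to remove this dependence on $n$.

**Lemma 9.** *There is a constant $\Lambda=\Lambda(k,|\Omega|,\varepsilon,\gamma)$ such that the following holds for every $k$-local $F$ and every $m\ge k$. One can assign a $\Lambda$-smooth version $Z(S)$ to each query set $S$ of $F$ at length $m$ so that*

$$y\,\mathbb E\,G(x_{Z(S)})\ge\gamma/2$$

*whenever $n=|x|$ satisfies (3) and $F$ has an $(\varepsilon,\gamma)$-margin for $y$ at $x$.*

*Proof sketch.* Give each scale a burst rate proportional to how often $F$ uses it. Frequently used scales are then smooth at constant precision. Rarely used scales may together carry all the weight, so they cannot be discarded. However, an energy argument shows that on any fixed input, the exact gap is irrelevant at most of them. ∎

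**Theorem 10.** *Fix $k\ge1$, $\Omega$, $\varepsilon$ and $\gamma$. For a suitable constant $b$, TreeDel is $(k,\varepsilon,\gamma)$-universal with radius $\Omega(n/(\log n)^{\lfloor\log k\rfloor})$ at all sufficiently large lengths $n$.*

**Remark 11 (On Adaptive Queries).** The mean output of a randomized decision tree of depth $k$ equals $|\Omega|^kF$ for a $k$-local $F$. To see this, guess the $k$ answers uniformly and output $0$ unless all the guesses are right. Theorem 10 therefore covers adaptive classifiers with the same exponent.

## 4 Optimality

### 4.1 Limits of Oblivious Mechanisms

**Theorem 12.** *Let $|\Omega|\ge3$, $k\ge1$, $\varepsilon\le4^{-k}/(24k)$ and $\gamma\le4^{-k}/8$. If an oblivious mechanism is $(k,\varepsilon,\gamma)$-universal with radius $r$ at a sufficiently large length $n$, then*

$$r=O_k\bigl(n/(\log n)^{\lfloor\log k\rfloor}\bigr).$$

*Proof sketch.* We hide the label by recursive secret sharing at $\lfloor\log k\rfloor$ of the $\Theta(\log n)$ scales. A set of $K$ positions can recover it for at most $K$ choices of scales. On the other hand, radius $r$ allows a mechanism to retain only about $n/r$ tokens. ∎

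Theorems 10 and 12 match up to a constant factor. The hard scores keep their margin on the whole ball $B_{\varepsilon n}(x)$. By Lemma 7, each of them can also be certified at radius $\Omega_k(n)$ by a mechanism of its own. The loss is thus caused by task independence.

**Remark 13 (On Hamming Distance).** Suppose margins and certificates are both defined using Hamming balls. Then no oblivious mechanism is universal beyond radius $O(\sqrt n)$, already for $k=2$ (Appendix A.4). The near-linear radii above depend on the score's tolerance to shifts.

### 4.2 Limits of Independent Deletion

Two sequences are *$\ell$-shuffles* of each other if they can be cut at the same places into blocks of length at most $\ell$, such that corresponding blocks are anagrams.

**Theorem 14.** *There is an absolute constant $C$ such that the following holds for fixed $\ell,\varepsilon$ and sufficiently large $n$. Let $x^+,x^-\in\Omega^n$ be $\ell$-shuffles of each other that omit a token $\star$. Consider independent deletion with any length-dependent rate and any base classifier. Suppose that, for both labels $y$, it certifies $y$ with radius $r$ at every $\star$-free sequence of length $n$ in $B_{\varepsilon n}(x^y)$. Then*

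$$r\le C\ell\,\varepsilon^{-1}\log n.$$

*In particular, for $|\Omega|\ge3$, $k\ge2$, $\varepsilon\le1/100$ and $\gamma\le1/10$, independent deletion can be $(k,\varepsilon,\gamma)$-universal only with radius $O(\log n)$.*

*Proof sketch.* Suppose the retention probability is below a small multiple of $\varepsilon/(\ell\log n)$. Then the effect of swapping two adjacent tokens can be cancelled by inserting rare runs with suitably chosen lengths. The two neighborhoods therefore support distributions that the base classifier cannot tell apart. Any larger retention probability forces a small radius. ∎

## 5 Related Work

**Certification for Edit Perturbations.** The closest works are [3, 4, 5]. They derive certificates for independent deletion and evaluate accuracy experimentally. Retaining contiguous chunks has been used to certify malware detectors against patch and append attacks [8]. For $\ell_p$ perturbations, the choice of mechanism and its limits are studied in [9, 10]. We know of no earlier universality or optimality theorem for edit distance smoothing.

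**Task-Independent Sampling.** Dall'Agnol, Gur and Lachish [12], extending [11], simulate any Hamming-robust $k$-query algorithm from $n^{1-1/O(k^2\log^2k)}$ independent samples with known positions. They also show that polynomially many samples are necessary. Their result needs robustness for only one label. Under deletion robustness for both labels, our mechanisms use polylogarithmically many correlated samples and do not reveal their positions.

Ferreira Pinto and Harms [13] prove an $\Omega(N/\log N)$ bound on the total trace size needed to test whether a string has at most $N$ runs, building on support size estimation [14]. This is the closest antecedent of the logarithmic threshold in Theorem 14. Our theorem applies to arbitrarily small constant-fraction neighborhoods of any two local shuffles.

**Techniques.** Several ingredients have earlier sources.

- Random shifts at many scales appear in edit distance lower bounds [15].
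- The median recursion in Lemma 3, and the resulting quasi-polynomial size, parallel universal trees for parity games [16].
- Lemma 9 uses a square function bound for averages of the kind in [17], and the pigeonholing of thresholds familiar from strong regularity [18].
- The counting step in Theorem 12 is the order-shattering identity of [19].
- Lemma 16 starts from a polynomial supported mostly on squares, in the manner of [20].

We prove the versions that we need.

## 6 Conclusion

For robust $k$-local classifiers, the best radius that a task-independent oblivious mechanism can certify is $\Theta(n/(\log n)^{\lfloor\log k\rfloor})$. Deletion alone comes within a polylogarithmic factor of this, provided the deletions are correlated. Independent deletion falls exponentially short, however its rate is adapted to the length.

## Limitations

The results are worst-case statements for binary labels, and we report no experiments. The constants in Theorem 10 are very large, and even Theorem 5 is informative only for long inputs. TreeDel needs a tag, so for mechanisms without tags we determine the exponent of $\log n$ only up to a constant factor. Proposition 2 and the impossibility results use a token absent from the input. They do not cover mechanisms that inspect the content before deciding what to delete.

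## A Proofs and Additional Results

### A.1 A Necessary Condition for Certification

**Lemma 15.** *Let $\phi$ be oblivious, and let $(\phi,h)$ certify $y$ with radius $r$ at an input $x$ that omits $\star$. Let $\bar x$ be a subsequence of $x$ of length $m$, and let $t\le m$ satisfy $|x|-m+t\le r$. Let $\pi_S$ be the probability that a uniform $t$-subset of $[m]$ misses $S$. Then*

$$\mathbb E\bigl[y\,h(\omega,\bar x_S)\,\pi_S\bigr]>\mathbb E[1-\pi_S].$$

*Moreover, $\pi_S\le(1-t/m)^{|S|}$, and hence $1-\pi_S\ge\pi_S\,t|S|/m$.*

*Proof.* Let $h'$ equal $-y$ when a retained token is $\star$, and equal $h$ otherwise. Then $H'(x)=H(x)$. Overwriting any $t$ positions of $\bar x$ by $\star$ gives a point of $B_r(x)$, where $yH'>0$. Averaging over the choice of these positions gives the first inequality.

The bound on $\pi_S$ is the usual bound for sampling without replacement. It implies $\pi_S\le1/(1+t|S|/m)$, which rearranges to the last claim. ∎

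*Proof of Proposition 2.* At each length $m$, take $t=\lceil\varepsilon m/2\rceil$. Let $z=\Pr[S\ne\emptyset]$ and $c=\mathbb E[h\,\mathbf 1_{S=\emptyset}]$. Both depend only on $m$.

For a subsequence $\bar x$ of length $m\ge(1-\varepsilon)n$, Lemma 15 applies because $t\le\varepsilon n$. If $z=0$, it gives $yc>0$, and we let $F$ be the sign of $c$ at this length.

Otherwise, note that $1-\pi_S\ge\varepsilon/2$ for $S\neq\emptyset$, and $\pi_S\le\varepsilon/4$ for $|S|>k$. Therefore

$$y\Bigl(c/z+\mathbb E\bigl[h(\omega,\bar x_S)\,\pi_S\mathbf 1_{|S|\le k}\mid S\ne\emptyset\bigr]\Bigr)\ge\varepsilon/4.$$

The expectation lies in $[-1,1]$, so the inequality remains true if $c/z$ is clipped to $[-2,2]$. Let $F$ be one third of the expression in parentheses after clipping. ∎

### A.2 Analysis of BurstDel

*Proof of Lemma 3.* Insert the indices in rounds. Round $0$ makes a median the root. Each later round inserts a median of every maximal interval of missing indices. It attaches that median to the nearer, measured by $s$, of the one or two inserted indices bounding the interval. After round $l$, the missing intervals have size at most $\lfloor k/2^{l+1}\rfloor$. The process therefore ends by round $\lfloor\log k\rfloor$.

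We claim that after round $l$, consecutive inserted indices $a<a'$ are at tree distance at most $(2^l-1)(s_{a'}-s_a)$. This is vacuous for $l=0$, and clear for pairs joined by an edge. Suppose round $l+1$ inserts $c$ between $a$ and $a'$ and attaches it to $a$; the other case is symmetric. With $R=s_{a'}-s_c\ge s_c-s_a$, the distance from $c$ to $a'$ is at most

$$R+(2^l-1)\cdot 2R=(2^{l+1}-1)R.$$

This proves the claim. The lemma follows because $2^{\lfloor\log k\rfloor}\le k$. ∎

*Proof of Lemma 4.* A step has mean $1+\sum_j\lambda_j\le1+\eta$.

(1) Since $g/2^j\ge1$, the generating function shows that $V(g)$ has an independent geometric summand with mean $\mu=\lambda_j2^j$. Hence $f(v+1)\ge\frac\mu{1+\mu}f(v)$. Now use $\mathrm{sm}(V(g))=\sum_v(f(v)-f(v+1))^+$.

(2) The variable $V(g')$ is $V(g)$ plus an independent nonnegative shift with mean at most $2(g'-g)$. Apply (1) once for each unit of the shift.

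(3) The nonnegative variable $\tau(\lfloor(1+\eta)m\rfloor)-m$ has mean at most $\eta m/2+((1+\eta)^2-1)m\le3\eta m$. Also $n-m\ge\varepsilon n/4$. Markov's inequality gives the bound $12\eta/\varepsilon\le\gamma/8$.

(4) Given $\tau$ with $\tau(m)\le n$, the mean of $G(x_{\tau(S)})$ is $F(x_{\tau([m])})$. The margin applies to this subsequence by (3). By item 3, the quantity to be bounded is at least $\gamma(1-\gamma/8)-\gamma/8\ge3\gamma/4$. ∎

**Edits as shifts.** Let $Z$ be a random vector of positions whose law does not depend on the input. Suppose we record the relative order of its coordinates and the symbols at them. A substitution at position $i$ changes the law of the record by at most $\Pr[i\in Z]$.

If $\bar x$ is $x$ with position $i$ deleted, then $\bar x_t=x_{\sigma(t)}$ for all $t\in\mathbb Z$, where $\sigma(t)=t+\mathbf 1_{t\ge i}$. Since $\sigma$ is strictly increasing, the law changes by at most

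$$\mathrm{TV}(Z,\sigma Z)=\sum_z\bigl(\Pr[Z=z]-\Pr[Z=\sigma z]\bigr)^+.\tag{4}$$

Insertions follow by symmetry.

*Proof of Theorem 5.* For all relevant $m$ we have $K_m\le(k\log n/(\varepsilon\gamma))^{O(\log k)}$. For large $C$, the hypothesis on $n$ therefore ensures that the working length is defined, and that $K_m\le m$, at all input lengths in $[n/2,3n/2]$.

*Accuracy.* Fix $m$ and a query set $S$. Apply Lemma 3 to $0=s_0<s_1<\dots<s_k$. Replace each edge length $u$ by $\lfloor u\rfloor_b$, keeping its direction and keeping the point $0$ fixed. This gives points $0=t_0,t_1,\dots,t_k$, each a signed sum of at most $2\lfloor\log(k+1)\rfloor$ rounded lengths.

Each gap changes by a relative amount at most $\beta k\le\eta$. So the points are increasing and $t(S)=\{t_1,\dots,t_k\}\subseteq T_m$. The increments of $\tau$ are independent, so Lemma 4(2) gives

$$\mathrm{TV}\bigl(\tau(S),\tau(t(S))\bigr)\le8\beta k^2/\lambda\le\gamma/8.$$

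Define $h$ as follows. On a sequence of length $K_m$, it returns the mean of $G$ applied to the slots of $t(S)$, where $(S,G)$ follows the law of $F$ at length $m$. On other sequences it returns $0$.

Replacing $S$ by $t(S)$ changes the mean by at most $\gamma/4$. The empty output changes it by at most $\gamma/8$, by Lemma 4(3). Lemma 4(4) now gives $yH(x)\ge3\gamma/8$.

*Sensitivity.* Fix $m$ and let $Z=\tau(T_m)$. The output is a function of the symbols at $Z$. Because of $\tau(0)$, each coordinate has point probabilities at most $1/L$, and $\mathrm{sm}(Z_1)\le1/L$. A substitution therefore costs at most $K_m/L$.

In (4), the terms with $i\le z_1$ sum to at most $1/L$. Let $g_a$ be the $a$-th gap of $T_m$. If $z_a<i\le z_{a+1}$, then $\sigma$ lengthens only the $a$-th gap. By Lemma 4(1), the corresponding term is at most $2\Pr[Z=z]/(\lambda g_a)$. Moreover,

$$\Pr[Z_a<i\le Z_{a+1}]\le\mathbb EV(g_a)/L\le2g_a/L.$$

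The remaining terms vanish. Hence (4) is at most $(1+4K_m/\lambda)/L$.

Adding $O(1/(\varepsilon n))$ for the choice of $m$ gives $\Delta(n)\le n^{-1}(k\log n/(\varepsilon\gamma))^{O(\log k)}$. The theorem follows from (1). ∎

### A.3 Analysis of TreeDel

*Proof of Lemma 7.* Each node has point probabilities at most $1/w_0$, which handles substitutions.

The vector $Z$ of positions is uniform on its support. So (4) equals the probability that $\sigma Z$ leaves the support. A root can leave its interval only from the right endpoint, which has probability $1/w_0$.

An edge is never shortened by $\sigma$. It leaves its interval $I$ only if its length is $\max I$ and it straddles $i$. Its length is independent of the parent's position, so this has probability at most $|I|^{-1}\max I/w_0\le A/w_0$. Sum over the nodes. ∎

*Proof of Lemma 8.* Take the tree of Lemma 3 for $S$, with edge lengths $\ell_e\le m$. Describe $Z$ by the position of the root and the differences $Y_e=Z_c-Z_a$ along the edges $e=\{a<c\}$. This is a linear bijection of $\mathbb Z^k$, and $\mathbb EY_e\le2\ell_e$.

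Adding $1$ to $Y_e$ changes $Z_1$ and each $V_i$ by at most $1$. It changes $V_i$ only if $e$ lies on the path from $i$ to $i+1$, in which case $\ell_e\le kg_i$. So it changes the joint law by at most

$$\Lambda/m+(k-1)k\Lambda/\ell_e\le k^2\Lambda/\ell_e.$$

Adding $1$ to the root coordinate changes the joint law by at most $\Lambda/m$.

Now resample $Y_e$ uniformly within its cell. Replacing a function on an interval $I$ by its average changes it in $\ell_1$ by at most $|I|-1$ times the sum of its absolute increments on $I$. For any $\theta>0$, the cells meeting $[1,\theta\ell_e]$ therefore contribute at most $\beta\theta k^2\Lambda$ in total variation, by (2). The other cells have mass at most $2/\theta$, by Markov's inequality. Taking $\theta=1/(k\sqrt{\beta\Lambda})$ bounds the change by $3k\sqrt{\beta\Lambda}$.

Likewise, resampling the root within its interval $(iw_0,(i+1)w_0]$ costs at most $\min(1,\beta\Lambda)\le\sqrt{\beta\Lambda}$. Resampling is a contraction in total variation. So resampling all coordinates gives a vector $Z'$ with $\mathrm{TV}(Z,Z')\le3k^2\sqrt{\beta\Lambda}$.

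To simulate $G(x_{Z'})$, draw $Z$ privately and embed its tree in the forest. Map the root to the forest root in the same interval. Map each other vertex $i$ to the $i$-th child, with the required sign and cell, of its parent's image. The chosen nodes are distinct, so their positions have the law of $Z'$ given $Z$. Apply $G$ to their symbols.

If a required interval or cell is absent from the forest, return $0$. In that case $Z'$ has a coordinate outside $[2m]$, so $G(x_{Z'})=0$ as well. Averaging over the private draw gives the required function. ∎

*Proof of Lemma 9.* For $k=1$, take all $\lambda_j=0$, $Z=\tau(S)$ and $\Lambda=1/\eta$. Assume now that $k\ge2$.

*Construction.* Write $j(g)=\lfloor\log g\rfloor$, and set

$$\rho_j=\frac1{k-1}\sum_{i=1}^{k-1}\Pr[j(g_i)=j],\qquad\lambda_j=\eta\rho_j,\qquad\delta=\frac{\gamma\sqrt\eta}{30k^2|\Omega|^k}.$$

Let $N(a)=1+144/\delta^2+a^{-1}(1+8/(\eta a\delta))$. Fix thresholds $1=a_0>a_1>\dots>a_{\lceil1/\delta\rceil}>0$ that decrease fast enough that

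$$\bigl(|\Omega|N(a_l)\bigr)^k\Bigl(36k\sqrt{a_{l+1}/\eta}\Bigr)^{1/2}\le\delta.\tag{5}$$

They depend only on $k,|\Omega|,\varepsilon,\gamma$.

Since $\sum_j\rho_j=1$, there is an $l$ for which the scales with $a_{l+1}<\rho_j\le a_l$ have total weight at most $\delta$. Call these scales *medium*. Call a scale *heavy* if $\rho_j>a_l$, and *light* if $\rho_j\le a_{l+1}$.

Let $Z_1$ have the law of $\tau(s_1)$. Independently, let $V_i$ have the law of $V(g_i)$ if $j(g_i)$ is heavy, and be uniform on $[2^{j(g_i)}]$ otherwise. By Lemma 4, this is a $\Lambda$-smooth version of $S$ with $\Lambda=2/(\eta a_{\lceil1/\delta\rceil})$. It does not depend on $x$. By Lemma 4(4), it remains to prove that

$$\bigl|\mathbb E\,G(x_{\tau(S)})-\mathbb E\,G(x_{Z(S)})\bigr|\le\gamma/4.\tag{6}$$

*Operators.* On functions $u:\mathbb Z\to\mathbb R$, use the norm $\|u\|^2=n^{-1}\sum_tu(t)^2$. Define

$$P_gu(t)=\mathbb E\,u(t+V(g)),\qquad Q_ju(t)=2^{-j}\sum_{v=1}^{2^j}u(t+v).$$

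Let $M_g=P_g$ if $j(g)$ is heavy, and $M_g=Q_{j(g)}$ otherwise. All these operators are contractions.

At frequency $\theta$, put $\xi=|1-e^{\mathrm i\theta}|$. The Fourier multiplier of a nonnegative integer variable $V$ is within $\xi\,\mathbb EV$ of $1$, and has modulus at most $2\,\mathrm{sm}(V)/\xi$. For $j=j(g)$, this gives

$$|\hat Q_{j+1}-\hat Q_j|\le3\min\Bigl(2^j\xi,\frac1{2^j\xi}\Bigr),\qquad|\hat P_g-\hat Q_j|\le\min\Bigl(5\cdot2^j\xi,\frac4{\eta\rho_j2^j\xi}\Bigr).\tag{7}$$

We will also use the elementary bound $\sum_j\min(A2^j,B2^{-j})\le4\sqrt{AB}$.

*Step 1: the relevant functions have a bounded net.* Fix $u$ with $\|u\|\le1$. By (7), $\sum_j|\hat Q_{j+1}-\hat Q_j|\le12$ at every frequency. Parseval's identity then gives, for any $j_0<j_1<\cdots$,

$$\sum_t\|Q_{j_{t+1}}u-Q_{j_t}u\|^2\le144.$$

So at most $1+144/\delta^2$ of the functions $Q_ju$ can be pairwise more than $\delta$ apart.

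There are at most $1/a_l$ heavy scales. Within a heavy scale $j$, Lemma 4(2) gives $\|P_g-P_{g'}\|\le8|g-g'|/(\eta a_l2^j)$. Hence $\{M_gu\}_g$ has a $\delta$-net of at most $N(a_l)$ points in the unit ball.

For $c\in\Omega$, let $f_c(t)=\mathbf 1_{x_t=c}$. Define $\mathcal U_1=\{f_c:c\in\Omega\}$ and

$$\mathcal U_{t+1}=\{f_c\cdot M_gu:\ c\in\Omega,\ g\in[m],\ u\in\mathcal U_t\}.$$

By induction, $\mathcal U_t$ has a $(t-1)\delta$-net of at most $(|\Omega|N(a_l))^t$ points in the unit ball.

*Step 2: light scales are harmless on average.* Fix $u$ with $\|u\|\le1$, and fix $i$. We have $\Pr[j(g_i)=j]\le k\rho_j$ and $|\hat P_g-\hat Q_j|^2\le2|\hat P_g-\hat Q_j|$. Parseval's identity and (7) give

$$\mathbb E\Bigl[\mathbf 1_{j(g_i)\text{ light}}\|(P_{g_i}-M_{g_i})u\|^2\Bigr]\le2k\sup_{\xi>0}\sum_j\min\Bigl(5a_{l+1}2^j\xi,\frac4{\eta2^j\xi}\Bigr)\le36k\sqrt{a_{l+1}/\eta}.$$

We deduce that

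$$\mathbb E\sup_{u\in\mathcal U_{k-i}}\|(P_{g_i}-M_{g_i})u\|\le5k\delta.\tag{8}$$

Indeed, heavy scales contribute $0$, and medium scales contribute at most $2k\delta$. For light scales, passing to the net costs at most $2k\delta$. The sum over the net then costs at most $\delta$, by Cauchy–Schwarz and (5).

*Step 3: telescoping.* Given $(S,G)$, the mean of $G(x_{\tau(S)})$ is

$$\sum_{c\in\Omega^k}G(c)\;\mathbb E\bigl[(f_{c_1}P_{g_1}f_{c_2}\cdots P_{g_{k-1}}f_{c_k})(\tau(s_1))\bigr].$$

The mean of $G(x_{Z(S)})$ is the same expression with $M$ in place of $P$.

Replace the operators one at a time, from right to left. The $i$-th operator then acts on an element of $\mathcal U_{k-i}$, and everything to its left is a contraction. The point probabilities of $\tau(s_1)$ are at most $1/L$, so

$$|\mathbb E\,u(\tau(s_1))|\le\sqrt{n/L}\,\|u\|\le\sqrt{2/\eta}\,\|u\|.$$

By (8), the left side of (6) is at most $|\Omega|^k\sqrt{2/\eta}\cdot5k^2\delta\le\gamma/4$. ∎

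*Proof of Theorem 10.* Take $\Lambda$ from Lemma 9, and choose $b$ so that $6k^2\sqrt{\beta\Lambda}\le\gamma/4$. Let $h$ read $m$ from the tag and average, over $(S,G)$, the functions given by Lemma 8 for $Z(S)$. Then $yH(x)\ge\gamma/4$ wherever $F$ has the margin.

By (2), Lemma 7 applies with $A=2/\beta$ and $K=O((\log n)^d)$. Including the choice of $m$, we get $\Delta(n)=O((\log n)^d/n)$. Apply (1). ∎

### A.4 Lower Bound for Oblivious Mechanisms

*Proof of Theorem 12.* Identify two tokens with $\pm1$, and call a third $\star$. All symbols other than $\pm1$ have value $0$. Number positions from $0$. Let $d=\lfloor\log k\rfloor$ and $q=\lfloor\frac12\log n\rfloor$. Let $J$ range over the $d$-subsets of $\{0,\dots,q-1\}$.

*Hard inputs.* We *fill* a dyadic interval with label $y$ according to $J$ as follows. If $J=\emptyset$, write $y$ everywhere. Otherwise let $j=\max J$, and cut the interval into pieces of length $2^{j+1}$. For each piece, draw an independent uniform sign $a$. Fill its left half with label $a$ and its right half with label $ay$, both according to $J\setminus\{j\}$.

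Let $X^y$ be the first $n$ tokens obtained by filling consecutive blocks of length $2^q$ independently with label $y$.

*Hard scores.* Let $n_0=2^q\lfloor n/2^{q+1}\rfloor\in[n/3,n/2]$. Place a root uniformly in $\{0,\dots,n_0-1\}$. For each $j\in J$ in decreasing order, give every existing node a new child, displaced to the right by a uniform element of $[2^{j+1}]$. This creates $2^d\le k$ nodes, all at positions below $n$.

Let $F_0(x)$ be the expected product of the values at the nodes. We use this same law of nodes at every input length. By Lemma 7, one edit changes $F_0$ by at most $6k/n$.

For fixed positions, the product of values in $X^y$ is a monomial in $y$ and the random signs. Its mean is $0$, $1$ or $y$. Hence $\mathbb EF_0(X^y)=c_0+c_1y$, where $c_0\in[0,1]$ and $c_1$ is the probability that the monomial equals $y$.

The monomial equals $y$ if, at every branching, the parent lies in the left half of its piece and the child lies in the right half of that piece. Each branching succeeds with conditional probability $1/4$. When it succeeds, the two nodes are independent and uniform in their halves. So $c_1\ge4^{-k}$.

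Set $F=(F_0-c_0)/2$, which is $k$-local. Each of the $O(\sqrt n)$ independent blocks affects $F$ by at most $3k/\sqrt n$. By the Efron–Stein and Chebyshev inequalities, $yF(X^y)\ge4^{-k}/4$ except with probability $\delta=O_k(n^{-1/2})$. Let $\tilde X^y$ be $X^y$ conditioned on this event. On the whole ball $B_{\varepsilon n}(\tilde X^y)$, we then have $yF\ge4^{-k}/4-3k\varepsilon\ge\gamma$.

*What a set of positions reveals.* Say that $S$ *determines* $\emptyset$ if $S$ is nonempty. For $J\neq\emptyset$ with $j=\max J$, say that $S$ determines $J$ if some dyadic interval of length $2^{j+1}$ has the property that the parts of $S$ in its two halves both determine $J\setminus\{j\}$.

If $S$ does not determine $J$, then the law of $X^y_S$ does not depend on $y$. This follows by induction on $|J|$. In each piece, the restriction to one half has a law that does not depend on that half's label. The label of the other half is uniform, whatever $y$ is.

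Next, the family $\mathcal D(S)$ of sets determined by $S$ has exactly $|S|$ members. This is clear for $|S|\le1$. If $S$ lies in a dyadic interval of length $2^{l+1}$, with parts $S_0,S_1$ in the two halves, then

$$\mathcal D(S)=\bigl(\mathcal D(S_0)\cup\mathcal D(S_1)\bigr)\ \sqcup\ \bigl\{J\cup\{l\}:J\in\mathcal D(S_0)\cap\mathcal D(S_1)\bigr\}.$$

Thus $|\mathcal D(S)|=|\mathcal D(S_0)|+|\mathcal D(S_1)|$, and the count follows by induction on $l$.

*Averaging.* Let $h_J$ be the base classifier that universality provides for this score. For fixed $(S,\omega)$,

$$\tfrac12\sum_yy\,\mathbb E\,h_J(\omega,\tilde X^y_S)\le\mathrm{TV}(\tilde X^+_S,\tilde X^-_S)\le\mathbf 1_{J\in\mathcal D(S)}+2\delta|S|.$$

Apply Lemma 15 with $\bar x=x=\tilde X^y$ and $t=\min(\lfloor r\rfloor,n)$. Averaging over $\tilde X^y$, $y$ and $J$ gives

$$\Bigl(\tbinom qd^{-1}+2\delta\Bigr)\,\mathbb E\bigl[\pi_S|S|\bigr]>\mathbb E[1-\pi_S]\ge\frac tn\,\mathbb E\bigl[\pi_S|S|\bigr].$$

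The strict inequality forces $\mathbb E[\pi_S|S|]>0$, so $t<n$ and $t=\lfloor r\rfloor$. Cancelling this expectation gives

$$r<1+n\binom qd^{-1}+2\delta n=O_k\bigl(n/(\log n)^d\bigr).\qquad∎$$

*Proof of Remark 13.* Take $n$ even and $\varepsilon\le1/8$. Replace $J$ by a uniform perfect matching of the positions. Let $X^y$ be a uniform sign sequence with product $y$ on every matched pair. Let $F$ average these products, so that it has a constant margin on the Hamming ball.

The law of $X^y_S$ depends on $y$ only if $S$ contains a matched pair. This has probability at most $\min(1,|S|^2/n)\le|S|/\sqrt n$. The proof of Lemma 15 with $\bar x=x$ uses only substitutions, so the same averaging gives $r<1+\sqrt n$. ∎

### A.5 Lower Bound for Independent Deletion

**Lemma 16.** *For integers $M,s\ge2$ there is a real polynomial $\kappa(z)=\sum_i\kappa_iz^i$ of degree at most $Ms^2$ such that $(z-1)^{s+1}$ divides $\kappa(z)-(z-1)$, and*

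$$\sum_i|\kappa_i|=O(1/M),\qquad\sum_ii|\kappa_i|=O(1).$$

*Proof.* Let $\mathcal N=\{0,2,3\}\cup\{1^2,\dots,s^2\}$. For $u\in\mathcal N$, take $A_u$ proportional to $\prod_{v\in\mathcal N\setminus\{u\}}(u-v)^{-1}$, normalized so that $A_0=1$. These divided-difference weights annihilate all polynomials of degree at most $s+1$. So $A(z)=\sum_uA_uz^u$ vanishes to order at least $s+2$ at $1$. Direct computation gives

$$|A_{j^2}|=\frac{12\,(s!)^2}{(s-j)!\,(s+j)!\,|(j^2-2)(j^2-3)|}=O(j^{-4})\qquad(1\le j\le s).$$

For $u\in\{2,3\}$, it gives $|A_u|=(6/u)\prod_{j\le s}|1-u/j^2|^{-1}=O(1)$. Hence $\sum_u(1+u)|A_u|=O(1)$.

Let $\Gamma(z)=(1+z+\dots+z^{M-1})/M$, and set

$$\kappa(z)=(z-1)\bigl(1-A(\Gamma(z))\bigr)=-\frac{z^M-1}M\sum_{u\ge1}A_u\Gamma(z)^{u-1}.$$

The divisibility holds because $\Gamma(1)=1$. The $u$-th term has degree at most $Mu$, and its coefficients have $\ell_1$ norm at most $2|A_u|/M$. Both bounds follow. ∎

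*Proof of Theorem 14.* For a large absolute constant $C_1$, set

$$M=\lceil C_1\ell/\varepsilon\rceil,\qquad s=\lceil5\log n\rceil,\qquad D=Ms^2,\qquad p_0=\frac1{12Ms}.$$

Let $\phi_p$ denote independent deletion with retention probability $p$. We first construct random $\star$-free sequences $Y^y\in B_{\varepsilon n}(x^y)$, of length exactly $n$, such that

$$\mathrm{TV}\bigl(\phi_{p_0}(Y^+),\phi_{p_0}(Y^-)\bigr)\le n^{-3}.\tag{9}$$

*Cancelling one swap.* Fix a token $c\ne\star$ and a test function $g$ with $|g|\le1$. For words $w$ with $|w|\le n$, put

$$\Psi(w)=\mathbb E\,g\bigl(\phi_{p_0}(wc^{n-|w|})\bigr).$$

For a token $a$ and words $v,v'$ with $|v|+|v'|+D\le n$, let $\Phi(i)=\Psi(va^iv')$ for $0\le i\le D$.

The $t$-th forward difference of $\Phi$ at $0$ has magnitude at most $(2p_0)^t$. To see this, take $t$ movable tokens, each with its own retention indicator. Each is placed either in the run as $a$, or in the padding as $c$. The difference is an alternating sum over the $2^t$ placements. Given all the retention indicators, this sum vanishes unless all $t$ movable tokens are retained.

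Expand $\Phi$ by Newton's formula. Lemma 16 gives $\sum_i\kappa_i\binom it=\mathbf 1_{t=1}$ for $t\le s$. Also $\sum_{t>s}(2p_0D)^t/t!\le2^{-s}$, since $2ep_0D\le s/2$. Therefore

$$\sum_i\kappa_i\Psi(va^iv')=\Psi(vav')-\Psi(vv')+O(2^{-s}).$$

Apply this in each of two variables. For tokens $a,b$, and whenever $|v|+|v'|+2D\le n$, we obtain

$$\sum_{i,j}\kappa_i\kappa_j\bigl[\Psi(va^ib^jv')-\Psi(vb^ja^iv')\bigr]=\Psi(vabv')-\Psi(vbav')+O(2^{-s}).\tag{10}$$

*Cancelling one block.* Let $u^+,u^-$ be corresponding blocks, of length $\ell'\le\ell$. Transform $u^+$ into $u^-$ by at most $\ell'^2$ adjacent swaps $vabv'\to vbav'$. Let $\nu$ be the sum, over these swaps, of the signed measures

$$\sum_{i,j}\kappa_i\kappa_j\bigl(\delta_{va^ib^jv'}-\delta_{vb^ja^iv'}\bigr),$$

where $\delta_w$ is the point mass at the word $w$.

The positive and negative parts $\nu_+,\nu_-$ have the same mass $\mu$. Define the probability laws

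$$\mathcal L^+=\frac{\delta_{u^+}+\nu_-}{1+\mu},\qquad\mathcal L^-=\frac{\delta_{u^-}+\nu_+}{1+\mu}.$$

By (10), in any context that leaves room for $2D$ extra tokens, the means of $\Psi$ under these two laws differ by $O(\ell^22^{-s})$.

Call the edit distance from $u^y$ to a sample of $\mathcal L^y$ its *cost*. The cost is at most $\ell+2D$. For large $C_1$, its mean is at most

$$2\ell'^2\sum_{i,j}|\kappa_i\kappa_j|(\ell+i+j)=O(\ell'\ell/M)\le\varepsilon\ell'/8.$$

*Assembling the sequences.* From $x^y$, remove a final segment of whole blocks with total length in $[\varepsilon n/3,\varepsilon n/3+\ell]$, using the same cut for both labels. Replace each remaining block independently by a sample of its law $\mathcal L^y$. Pad with $c$, or truncate, to length $n$.

By Hoeffding's inequality, the total cost exceeds $\varepsilon n/4$ with probability at most $n^{-6}$. The same holds for every hybrid of the two constructions. Switch the blocks from $\mathcal L^+$ to $\mathcal L^-$ one at a time. When the other blocks cost at most $\varepsilon n/4$, there is room for $\varepsilon n/12\ge2D$ extra tokens. So each switch changes the mean of $g$ by $O(\ell^22^{-s}+n^{-6})$.

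Finally, condition each construction on having total cost at most $\varepsilon n/4$, and call the result $Y^y$. Since $g$ was arbitrary, (9) holds for large $n$. The distance from $x^y$ to $Y^y$ is at most $\varepsilon n/4+(\varepsilon n/3+\ell+\varepsilon n/4)\le\varepsilon n$.

*Bounding the radius.* Let $p=p(n)$. Suppose first that $p>p_0$. Lemma 15 with $t=\min(\lfloor r\rfloor,n)$ gives $(1-p)^t=\mathbb E\pi_S>1/2$. Hence $r<1+1/p_0=O(\ell\varepsilon^{-1}\log n)$.

Now suppose that $p\le p_0$. Then $\phi_p$ is $\phi_{p_0}$ followed by $\phi_{p/p_0}$. The second stage has a nonempty output with probability at most $np/p_0$. Total variation distance is at most the $\ell_1$ distance restricted to nonempty outputs. So (9) gives

$$\mathrm{TV}\bigl(\phi_p(Y^+),\phi_p(Y^-)\bigr)\le2n^{-3}\cdot np/p_0\le p.$$

If $r\ge1$, Lemma 15 with $t=1$ gives $y\,\mathbb E[h(z)(1-|z|/n)]>p$ for $z=\phi_p(Y^y)$ and both labels $y$. This forces the total variation distance to exceed $p$, a contradiction. Hence $r<1$ in this case.

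*The bigram task.* Let $x^+=abab\cdots$. Obtain $x^-$ by replacing each complete block $abab$ with $aabb$. These sequences are $4$-shuffles of each other.

Let $F$ be the fraction of adjacent pairs that differ, minus $3/4$. This score is $2$-local. One edit changes the number of differing pairs by at most $2$ and the length by at most $1$. So $yF\ge1/10$ on $B_{n/50}(x^y)$ for large $n$. Thus $F$ has a $(1/100,1/10)$-margin for $y$ at every sequence of length $n$ in $B_{n/100}(x^y)$. The last claim of the theorem follows from the first, applied with $\ell=4$ and $\varepsilon=1/100$. ∎
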